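\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, fullpage, natbib, hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pto}{\stackrel{\P}{\to}}
\newcommand{\op}{o_{\P}(1)}

\title{The Training-Conditional Coverage of Full Conformal Trimmed Regression Remains Random in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the dimension $d$ grows in proportion to the sample size $n$, full conformal regression with a smooth convex robust loss has asymptotically exact training-conditional coverage. We ask whether this remains true for a high-breakdown estimator, and answer the question for least trimmed squares in the Gaussian linear model. Suppose that $d/n\to\gamma>0$, that the fit retains $h$ points, and that the target coverage is $1-\alpha$. Whenever $h/n\to p\in(\gamma,1-\alpha)$, we show that a non-vanishing fraction of training sets undercover by a constant amount. At the boundary $h-d=o(n/\log n)$ we find the exact limit law: the training-conditional miscoverage converges in distribution to $\frac{\alpha}{1-\gamma}U^{\gamma/(1-\gamma)}$, with $U$ uniform on $[0,1]$. The upper endpoint of this law is the miscoverage of the naive interval that makes no conformal correction. An exact identity locates the source of the randomness. The variance of the coverage equals that of split conformal inference plus the probability that two test points mask one another.
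\end{abstract}

\section{Introduction}

A regression method is fit to i.i.d.\ training data $\D=\{(X_i,Y_i)\}_{i=1}^n$, and we want a set that contains a new response $Y_{n+1}$ with probability $1-\alpha$. Full conformal inference \citep{VGS} builds this set by refitting. For each candidate value $y$, the method is run on $\D\cup\{(X_{n+1},y)\}$, giving absolute residuals $R_1^y,\dots,R_{n+1}^y$, and the output is
\[
\hat C_{\rm full}:=\left\{y: R_{n+1}^y\le \text{Quantile}\left(1-\alpha,\frac1{n+1}\sum_{i=1}^{n+1}\delta_{R_i^y}\right)\right\}.
\]
This set has the right coverage on average over $\D$. A user who holds one training set experiences the error rate
\[
\alpha_n:=\P(Y_{n+1}\notin\hat C_{\rm full}\mid \D),
\]
which is a random variable.

For split conformal inference, the corresponding variable has a Beta law that concentrates at $\alpha$ \citep{Vovk}. For full conformal inference there is no such general result: \citet{BB} design a symmetric algorithm for which $\alpha_n$ is near one with probability about $\alpha$. Positive results assume that the algorithm is stable \citep{LB,Amann,LRC}. \citet{GC} observe that the known counterexample is far from any method in use. They prove that $\alpha_n\pto\alpha$ in the proportional regime for ridge regression and for convex robust regression, whereas the interval that simply reuses the training residuals undercovers.

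Convex losses are only one branch of robust regression. Estimators with a high breakdown point discard outliers, and the standard example is least trimmed squares (LTS), which minimizes the sum of the $h$ smallest squared residuals \citep{Rou,RL}. Does its full conformal coverage concentrate as well? If it does not, what is its distribution?

In this article, we show that concentration fails even when the data are Gaussian, the linear model is correct, and there are no outliers. It fails at every aspect ratio $\gamma>0$ and every retained proportion $p\in(\gamma,1-\alpha)$ (Theorem \ref{thm:general}). This includes the usual choice $h\approx(n+d)/2$ whenever $\gamma<1-2\alpha$. At the boundary $p=\gamma$ we obtain the whole limit law (Theorem \ref{thm:law}),
\[
\alpha_n\stackrel{D}{\to}\frac{\alpha}{1-\gamma}\,U^{\gamma/(1-\gamma)},\qquad U\sim\text{Uniform}(0,1).
\]
For example, at $\gamma=1/2$ the true coverage of a nominal $90\%$ set is asymptotically uniform between $80\%$ and $100\%$.

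Existing high-dimensional theory for non-convex robust regression \citep{Vil,MS} gives sharp limits under a ``replicon'' condition, under which the formulas of the convex case continue to hold. Our results concern a situation where those formulas fail, and our arguments draw on the study of disordered systems. The picture behind Theorem \ref{thm:law} is the random energy model of \citet{Der}, as it appears in number partitioning \citep{BCP}, and one step is an overlap gap argument \citep{Gam}. The proof of Theorem \ref{thm:general} follows the strategy of \citet{PS}: assume concentration, derive the mean-field equations, and show that they describe something impossible.

\section{Full conformal inference for convex robust regression}

We first recall the result against which ours should be compared. Let $\hat\beta$ be fit on the training data alone and define the uncorrected set
\[
\hat C_{\rm uncorr.}:=\left\{y:|y-X_{n+1}^\top\hat\beta|\le\text{Quantile}\left(1-\alpha,\frac1n\sum_{i=1}^n\delta_{|Y_i-X_i^\top\hat\beta|}\right)\right\}.
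\]

\begin{theorem}[Theorem 3 of \citet{GC}]
Consider $L_2$-regularized regression with a convex loss that has three bounded derivatives. Under Assumptions 1--3 of that article, which allow Gaussian covariates and errors, and with $d/n\to\gamma\in(0,\infty)$, we have $\alpha_n\pto\alpha$. The training-conditional miscoverage of $\hat C_{\rm uncorr.}$ converges to a constant larger than $\alpha$.
\end{theorem}

The proof rests on the leave-one-out analysis of \citet{EK}. Adding the test point barely moves the coefficients, and it shrinks the test residual by a map that does not depend on $\D$. For LTS, one point can move the fit to a distant solution. How often this happens depends on the margin by which the current solution beats its competitors, and that margin varies from one training set to the next.

\section{Setting and assumptions}

We make two assumptions throughout.
\begin{enumerate}
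\item The data are i.i.d.\ with $X_i\sim\mathcal N(0,\Sigma)$ and $Y_i=X_i^\top\beta^*+\epsilon_i$, where $\epsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $X_i$. The parameters $\beta^*\in\R^d$, $\Sigma\succ0$ and $\sigma>0$ are deterministic and otherwise arbitrary.
\item We have $h>d$, $d/n\to\gamma>0$ and $h/n\to p<1-\alpha$.
\end{enumerate}
LTS is equivariant, so we may and do take $\beta^*=0$, $\Sigma=I_d$ and $\sigma=1$. Then $Z_i:=(Y_i,-X_i)$ is standard Gaussian in $\R^{d+1}$. We identify $\beta$ with the point $v=(1,\beta)$ of the hyperplane $\V:=\{v:v_0=1\}$, so that the $i$-th residual is $Z_i^\top v$.

For an index set $S$, let $Z_S$ be the matrix with rows $Z_i$, $i\in S$. When $|S|=h$, define
\[
Q_S:=\min_{v\in\V}\|Z_Sv\|^2,\qquad v_S:=\text{argmin}_{v\in\V}\|Z_Sv\|^2,\qquad u_S:=v_S/\|v_S\|.
\]
On any sample, LTS \emph{retains} the $h$-set $S$ with the smallest $Q_S$ and outputs $v_S$. The retained points have the $h$ smallest absolute residuals. We use the same $h$ with and without test points, and write $k:=h-d$.

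For a fixed $S$, classical least squares theory and rotation invariance show that
\begin{equation}\label{eq:laws}
Q_S\sim\chi^2_k,\qquad \|v_S\|^{-2}\sim\text{Beta}\left(\tfrac{k+1}2,\tfrac d2\right),\qquad \frac{Z_Sv_S}{\sqrt{Q_S}}\sim\text{Uniform}(\mathbb S^{h-1}),\qquad (Z_i^\top u_S)_{i\notin S}\sim\mathcal N(0,I),
\end{equation}
and that these four objects are independent. Almost surely there are no ties among the $Q_S$, nor among the absolute residuals of any $v_S$.\\

\textbf{Additional notation:} We write $\hat S$, $\hat v$, $\hat u$ and $\hat Q$ for $S$, $v_S$, $u_S$ and $Q_S$ when $S$ is the set retained on the training data. Let $n_\alpha:=\lceil(1-\alpha)(n+1)\rceil$ and let $\hat q$ be the $n_\alpha$-th smallest of $|Z_1^\top\hat v|,\dots,|Z_n^\top\hat v|$. We take $n$ large enough that $h<n_\alpha\le n$. The letter $G$ denotes a standard normal variable, and ``with high probability'' means with probability tending to one. Positive constants $c,C$ may change from line to line.

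\section{Results}

\subsection{Coverage and masking}\label{sec:mask}

Say that a test point is \emph{captured} if LTS retains it when it alone is added to the training data. Say that two independent test points \emph{mask} one another if each lies outside its own full conformal set, and yet LTS retains both when they are added together.

\begin{lemma}\label{lem:mask}
We have
\begin{equation}\label{eq:miss}
\alpha_n=\P\left(Z_{n+1}\text{ is not captured and }|Z_{n+1}^\top\hat v|>\hat q\mid\D\right).
\end{equation}
Moreover, if $B\sim\textup{Beta}(n+1-n_\alpha,n_\alpha)$, then $\E[\alpha_n]=\E[B]$ and
\[
\textup{Var}(\alpha_n)=\textup{Var}(B)+\P(Z_{n+1}\text{ and }Z_{n+2}\text{ mask one another}).
\]
\end{lemma}

Here $B$ is the miscoverage of split conformal inference with $n$ calibration points, and its variance is $O(1/n)$. Thus the coverage concentrates exactly when masking by two points is rare. The lemma uses only that the data are i.i.d.\ and free of ties.

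\subsection{The limit law under heavy trimming}\label{sec:law}

In this section $1\le k=o(n/\log n)$, so that $p=\gamma$. The $j$-th moment of $\alpha_n$ involves $j$ test points. We therefore fix $j\ge0$ and study a sample of size $m=n+j$. Set
\[
t:=n^{10}\binom mh^{-1/k}.
\]
Then $t$ decays faster than any power of $n$, and $\binom mh t^k=e^{o(n)}$. Call an $h$-set $S\subseteq[m]$ \emph{good} if $Q_S\le t^2$. Call two $h$-sets \emph{separated} if the sine of the angle between $u_S$ and $u_{S'}$ exceeds $n^{-2}$. Our first lemma shows that there are many very different good sets.

\begin{lemma}\label{lem:exist}
There is $c>0$ such that, for every fixed $M$, with high probability there are $M$ good sets any two of which satisfy $|S\setminus S'|\ge cn$.
\end{lemma}

Our second lemma shows that separated good sets behave as if they had been drawn independently. Let $\nu$ be the law on $\{0,1\}\times\R$ of a pair that equals $(1,0)$ with probability $\gamma$ and $(0,G)$ otherwise.

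\begin{lemma}\label{lem:indep}
Fix $M\ge1$ and a bounded Lipschitz function $\psi$. Then
\[
\max_{S_1,\dots,S_M}\left|\frac1m\sum_{i=1}^m\psi\left(\big(\one\{i\in S_a\},Z_i^\top u_{S_a}\big)_{a\le M}\right)-\int\psi\,d\nu^{\otimes M}\right|\pto0,
\]
where the maximum is over all $M$-tuples of pairwise separated good sets.
\end{lemma}

To see how these lemmas determine the law, list the separated good sets from best to worst. Each contains each test point independently with probability $\gamma$. No test point is captured exactly when the first set on the list that contains at most one test point contains none. This has probability
\[
\frac{(1-\gamma)^j}{(1-\gamma)^j+j\gamma(1-\gamma)^{j-1}}=\frac1{1+j\gamma/(1-\gamma)},
\]
which is the $j$-th moment of $U^{\gamma/(1-\gamma)}$. The argument needs no information about the spacings of the $Q_S$. Making it precise gives our first main result.

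\begin{theorem}\label{thm:law}
Suppose that $\gamma\in(0,1-\alpha)$ and $1\le h-d=o(n/\log n)$. Then
\[
\P(Y_{n+1}\notin\hat C_{\rm full}\mid\D)\stackrel D\to\frac\alpha{1-\gamma}\,U^{\gamma/(1-\gamma)},\qquad U\sim\textup{Uniform}(0,1),
\]
while
\[
\P(Y_{n+1}\notin\hat C_{\rm uncorr.}\mid\D)\pto\frac\alpha{1-\gamma}.
\]
\end{theorem}

The conformal correction thus multiplies the error rate of the uncorrected interval by a random factor with support $[0,1]$. On some training sets it does almost nothing, and on others it removes almost all errors. For $\alpha=0.1$ and $\gamma=0.8$ the limit is $U^4/2$, so about one training set in five has coverage below $80\%$. As $\gamma\uparrow1-\alpha$, coverage arbitrarily close to zero occurs with positive limiting probability.

\subsection{Extension to general trimming proportions}\label{sec:general}

The fit in the previous section nearly interpolates the points that it retains. We now take $p>\gamma$, where the estimation error is bounded, and argue by contradiction. For fixed $j\ge0$ and $w\in\R^{d+1}$, define
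\[
F_j(w):=\min_{I\subseteq[n],\,|I|=h-j}\|Z_Iw\|^2,\qquad Q^{(j)}:=\min_{\V}F_j,\qquad A_j(\xi):=\{v\in\V:F_j(v)\le Q^{(j)}+\xi\}.
\]
Then $Q^{(0)}=\hat Q$, and a test point $z$ is captured if and only if $F_1(v)+(z^\top v)^2<\hat Q$ for some $v\in\V$. The first step shows that concentration leaves the fit with no distant competitor.

\begin{lemma}\label{lem:stable}
Suppose that $p>\gamma$ and that $\alpha_n\pto\alpha$ along a subsequence. Then there is $\xi>0$ such that $\sup_{v\in A_1(\xi)}\|v-\hat v\|\pto0$ along that subsequence.
\end{lemma}

The proof shrinks the retained residuals by a factor $1-K/n$. This inflates probabilities by at most a constant and does not change $\hat v$ or $\hat q$. It does handicap distant competitors, and so it would lower the coverage if they mattered.

The second step derives the kind of shrinkage formula that holds for ridge regression. No convexity or smoothness is needed.

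\begin{lemma}\label{lem:response}
Suppose that $p>\gamma$ and that the conclusion of Lemma \ref{lem:stable} holds. Fix $j\ge 0$ and fresh points $z_1,\dots,z_j$. Let $v^+$ minimize $F_j(v)+\sum_i(z_i^\top v)^2$ over $\V$, with minimum value $Q^+$. Set $\hat\theta:=\hat Q/(\hat Q+d)$. Then, along the subsequence,
\[
\|v^+-\hat v\|=\op,\qquad z_i^\top v^+=\hat\theta\,z_i^\top\hat v+\op,\qquad Q^+=Q^{(j)}+\hat\theta\sum_{i=1}^j(z_i^\top\hat v)^2+\op.
\]
\end{lemma}

These formulas determine the limiting statistics of the fit. Define $a_p$ by $\P(|G|\le a_p)=p$ and let $m_p:=\E[G^2\one\{|G|\le a_p\}]<p$. We will see that they force $m_p>\gamma$ and $\hat\theta\pto\theta:=1-\gamma/m_p$. The third step shows that no subset of the data has the resulting statistics.

\begin{lemma}\label{lem:none}
Suppose that $m_p>\gamma$. There is $\eta>0$ such that, with high probability, no $h$-set $S$ in a sample of size $n+o(n)$ has all of the following properties.
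\begin{enumerate}
\item $|Q_S/n-\theta m_p|\le\eta$ and $|\,\|v_S\|^{-2}-\theta|\le\eta$.
\item The empirical law of $(Z_i^\top u_S)_{i\in S}$ is within L\'evy distance $\eta$ of the law of $\theta G$ given $|G|\le a_p$.
\item The empirical law of $(Z_i^\top u_S)_{i\notin S}$ is within L\'evy distance $\eta$ of the law of $G$ given $|G|>a_p$.
\end{enumerate}
\end{lemma}

Together, the three lemmas give our second main result.

\begin{theorem}\label{thm:general}
Suppose that $0<\gamma<p<1-\alpha$. Then there is $\delta>0$ such that
\[
\liminf_{n\to\infty}\ \P\left(\P(Y_{n+1}\in\hat C_{\rm full}\mid\D)<1-\alpha-\delta\right)\ge\delta.
\]
\end{theorem}

The proof does not give a value for $\delta$, which may be very small when $\gamma$ is small. We do not identify the limit law for $p>\gamma$, and neither theorem covers $n/\log n\lesssim h-d\ll n$. Both concern the exact LTS minimizer and not the heuristics used to approximate it.

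\begin{thebibliography}{99}
\bibitem[Amann(2025)]{Amann} N. Amann. Conditional validity and a fast approximation formula of full conformal prediction sets. arXiv:2508.05272, 2025.
\bibitem[Bian and Barber(2023)]{BB} M. Bian and R. F. Barber. Training-conditional coverage for distribution-free predictive inference. \emph{Electronic Journal of Statistics}, 17, 2023.
\bibitem[Borgs et~al.(2001)]{BCP} C. Borgs, J. Chayes, and B. Pittel. Phase transition and finite-size scaling for the integer partitioning problem. \emph{Random Structures \& Algorithms}, 19, 2001.
\bibitem[Chatterjee(2014)]{Cha} S. Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem[Derrida(1981)]{Der} B. Derrida. Random-energy model: An exactly solvable model of disordered systems. \emph{Physical Review B}, 24, 1981.
\bibitem[El Karoui(2018)]{EK} N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probability Theory and Related Fields}, 170, 2018.
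\bibitem[Gamarnik(2021)]{Gam} D. Gamarnik. The overlap gap property: A topological barrier to optimizing over random structures. \emph{Proceedings of the National Academy of Sciences}, 118, 2021.
\bibitem[Gibbs and Cand\`es(2025)]{GC} I. Gibbs and E. J. Cand\`es. Characterizing the training-conditional coverage of full conformal inference in high dimensions. arXiv:2502.20579, 2025.
\bibitem[Liang et~al.(2026)]{LRC} J. Liang, Z. Ren, and Y. Chen. Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537, 2026.
\bibitem[Liang and Barber(2023)]{LB} R. Liang and R. F. Barber. Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295, 2023.
\bibitem[Montanari and Saeed(2026)]{MS} A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.
\bibitem[Pastur and Shcherbina(1991)]{PS} L. A. Pastur and M. V. Shcherbina. Absence of self-averaging of the order parameter in the Sherrington--Kirkpatrick model. \emph{Journal of Statistical Physics}, 62, 1991.
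\bibitem[Rousseeuw(1984)]{Rou} P. J. Rousseeuw. Least median of squares regression. \emph{Journal of the American Statistical Association}, 79, 1984.
\bibitem[Rousseeuw and Leroy(1987)]{RL} P. J. Rousseeuw and A. M. Leroy. \emph{Robust Regression and Outlier Detection}. Wiley, 1987.
\bibitem[Vilucchio et~al.(2025)]{Vil} M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, and F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula. arXiv:2502.20003, 2025.
\bibitem[Vovk(2012)]{Vovk} V. Vovk. Conditional validity of inductive conformal predictors. In \emph{Asian Conference on Machine Learning}, 2012.
\bibitem[Vovk et~al.(2005)]{VGS} V. Vovk, A. Gammerman, and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:mask}}

\begin{proof}[Proof of Lemma \ref{lem:mask}]
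The test point is covered if and only if its absolute residual has rank at most $n_\alpha$ in the augmented fit. A captured point has rank at most $h$, so it is covered. If the point is not captured, the augmented fit is $\hat v$, and the rank exceeds $n_\alpha$ exactly when the residual exceeds $\hat q$. This proves (\ref{eq:miss}). Exchangeability gives $\E[\alpha_n]=(n+1-n_\alpha)/(n+1)=\E[B]$.

Next, $\E[\alpha_n^2]$ is the probability of the event $E$ that two test points both miss their sets. Let $E'$ be the event that both have rank above $n_\alpha$ in the fit on all $n+2$ points. By exchangeability,
\[
\P(E')=\frac{(n+2-n_\alpha)(n+1-n_\alpha)}{(n+2)(n+1)}=\E[B^2].
\]
On $E'$ the joint fit retains $\hat S$, and hence so do both single fits. Thus $E'\subseteq E$. On $E$ the joint fit cannot retain exactly one test point, since that point would be captured. If it retains neither, then $E'$ holds. So $E\setminus E'$ is the masking event.
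\end{proof}

\section{Proofs for Section \ref{sec:law}}

\subsection{Proof of Lemma \ref{lem:exist}}

\begin{proof}
Let $I_0$ consist of the last $k$ indices. For $I\subseteq[m]\setminus I_0$ with $|I|=d$, let $u_I$ be a unit vector with $Z_Iu_I=0$. Call $I$ \emph{successful} if $\|Z_{I_0}u_I\|\le t/n$. This event is independent of $u_I$ and has probability $\pi_1\ge(t/n^2)^k$. The number $N$ of successful sets therefore satisfies
\[
\E[N]=\binom{m-k}d\pi_1\ge\binom mh m^{-k}(t/n^2)^k\ge n^{6k}.
\]

Suppose that $|I\setminus I'|=l\ge1$. Given $Z_{I\cap I'}$, the lines spanned by $u_I$ and $u_{I'}$ are independent and uniform in a space of dimension $l+1$. The sine $\varsigma$ of their angle thus has $\varsigma^2\sim\text{Beta}(l/2,1/2)$. Given the two vectors, the density of $(Z_{I_0}u_I,Z_{I_0}u_{I'})$ is at most $(2\pi)^{-k}\varsigma^{-k}$. Since $t\to0$, for $l>k$ the probability that both sets are successful is at most
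\[
(1+o(1))\,\pi_1^2\,\E[\varsigma^{-k}]=(1+o(1))\,\pi_1^2\,\frac{\mathrm B((l-k)/2,1/2)}{\mathrm B(l/2,1/2)}.
\]
Let $c=\gamma(1-\gamma)/2$. The ratio of Beta functions is $O(\sqrt n)$ for all $l>k$, and it is $1+o(1)$ uniformly over $l\ge cn$. Only an exponentially small fraction of pairs have $l<cn$. Pairs with $l\le k$ contribute at most $(m+1)^{2k}\E[N]=o(\E[N]^2)$ to $\E[N^2]$. It follows that $N/\E[N]\pto1$, and that the expected number of successful pairs with $l<cn$ is $o(\E[N]^2)$.

Finally, the zeroth coordinate of $u_I$ satisfies $\P(|u_{I,0}|<1/n)=o(1)$. So all but a fraction $\op$ of the successful sets have $|u_{I,0}|\ge1/n$. For these, the point $u_I/u_{I,0}\in\V$ shows that $I\cup I_0$ is good. Choosing $M$ of them at random proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:indep}}

\begin{proof}
We work on the event that $\max_i\|Z_i\|\le n$ and that the bound of Lemma \ref{lem:det} holds. Write $\omega_l$ for the volume of the unit ball in $\R^l$, and $\mu$ for the uniform probability measure on $\mathbb S^d$.

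\emph{Step 1: a first moment bound.} Let $S$ be good, so that $\|Z_Su_S\|\le t$. Define
\[
N_S:=\left\{x+\sqrt{1-\|x\|^2}\,u_S:\ x\perp u_S,\ \|Z_Sx\|^2+\|x\|^2\le(nt)^2\right\}\subseteq\mathbb S^d.
\]
Every $u\in N_S$ satisfies $\|u-u_S\|\le2nt$ and $\|Z_Su\|\le(n+1)t$. The area of $N_S$ is at least the volume of the ellipsoid of admissible $x$. By eigenvalue interlacing, this volume is at least $\omega_d(nt)^d\det(Z_S^\top Z_S+I)^{-1/2}$. Lemma \ref{lem:det} then gives
\[
\mu(N_S)\ge\mu_0:=((n+1)t)^d(e/d)^{d/2}e^{-o(n)}.
\]
Put $\pi_0:=\omega_h((n+1)t)^h(2\pi)^{-h/2}$. By Stirling's formula and $k\log n=o(n)$,
\begin{equation}\label{eq:ratio}
\binom mh\frac{\pi_0}{\mu_0}\le\binom mh t^ke^{o(n)}=e^{o(n)}.
\end{equation}

Now fix $h$-sets $\mathbf S=(S_1,\dots,S_M)$ and linearly independent unit vectors $\mathbf u=(u_1,\dots,u_M)$. Let $\mathcal C$ be the event that $\|Z_{S_a}u_a\|\le(n+1)t$ for all $a$. Bounding a Gaussian density by its maximum gives
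\[
\P(\mathcal C)\le\pi_0^M\,\Gamma,\qquad \Gamma:=\prod_{i=1}^m\det\big(\text{Gram}(u_a:i\in S_a)\big)^{-1/2}.
\]
Let $\mathcal B$ be a property of $(Z,\mathbf S,\mathbf u)$. Call a tuple of good sets \emph{exceptional} if $\mathcal B$ holds for all $\mathbf u\in\prod_aN_{S_a}$. The indicator that $\mathbf S$ is exceptional is at most $\mu_0^{-M}\int\one_{\mathcal C}\one_{\mathcal B}\,d\mu^{\otimes M}$. Taking expectations, summing over $\mathbf S$ and using (\ref{eq:ratio}), we obtain
\begin{equation}\label{eq:first}
\P(\text{some tuple is exceptional})\le o(1)+e^{o(n)}\,\E_{\mathbf S,\mathbf u}\big[\Gamma\,\P(\mathcal B\mid\mathcal C)\big].
\end{equation}
On the right, the $S_a$ and the $u_a$ are independent and uniformly distributed.

\emph{Step 2: separated good sets are nearly orthogonal.} Take $M=2$ and let $\varsigma$ be the sine of the angle between $u_1$ and $u_2$. Fix $\eta>0$ and let $\mathcal B=\{n^{-2}/2\le\varsigma\le1-\eta\}$. Here $\Gamma=\varsigma^{-|S_1\cap S_2|}$, and on this range the density of $\varsigma$ is at most $C\sqrt d\,\varsigma^{d-1}$. Fix $\gamma'\in(\gamma^2,\gamma)$.

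If $|S_1\cap S_2|\le\gamma'n$, then $\varsigma^{d-1}\Gamma\le(1-\eta)^{d-1-\gamma'n}\le e^{-cn}$. The remaining pairs have probability at most $e^{-cn}$, and for them $\varsigma^{d-1}\Gamma\le(2n^2)^{k+1}=e^{o(n)}$. So the right side of (\ref{eq:first}) tends to zero. A separated pair of good sets whose sine is at most $1-2\eta$ is exceptional. As $\eta$ is arbitrary, there is a sequence $1/n\le\eta_n\to0$ such that, with high probability, $|u_S^\top u_{S'}|\le\eta_n$ for all separated good sets $S,S'$.

\emph{Step 3: joint independence.} Fix $\delta>0$. Let $\mathcal B$ be the property that $|u_a^\top u_b|\le2\eta_n$ for all $a\ne b$, and that the average in the lemma, with $u_a$ in place of $u_{S_a}$, is more than $\delta$ away from $\int\psi\,d\nu^{\otimes M}$. For such $\mathbf u$ we have $\Gamma=e^{o(n)}$.

Except for an exponentially small fraction of tuples $\mathbf S$, the frequencies of the patterns $(\one\{i\in S_a\})_{a\le M}$ are within any prescribed constant of their $\text{Bernoulli}(\gamma)^{\otimes M}$ probabilities. Condition on values of $(Z_i^\top u_a)_{a\le M,\,i\in S_a}$ compatible with $\mathcal C$. These values are uniformly $o(1)$ and the rows remain independent. In each row, the remaining inner products are Gaussian with mean $o(1)$ and covariance $I+o(1)$. Hoeffding's inequality gives $\P(\mathcal B\mid\mathcal C)\le e^{-cn}$, so the right side of (\ref{eq:first}) tends to zero. On the event of Step 2, a tuple of separated good sets with deviation above $2\delta$ is exceptional. This proves the lemma.
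\end{proof}

\subsection{Proof of Theorem \ref{thm:law}}

\begin{proof}
Define $q^*$ by $\P(|G|>q^*)=\alpha/(1-\gamma)$. By Lemma \ref{lem:exist} with $j=0$, the set $\hat S$ is good with high probability. Lemma \ref{lem:indep} with $M=1$ then shows that the empirical law of $Z_i^\top\hat u$ converges to $\gamma\delta_0+(1-\gamma)\mathcal N(0,1)$. Hence $\hat q/\|\hat v\|\pto q^*$, and the same holds for the quantile in $\hat C_{\rm uncorr.}$. Since $Z_{n+1}^\top\hat u$ is standard normal given $\D$, this proves the second claim. By (\ref{eq:miss}), it also gives $\alpha_n=\tilde\alpha_n+\op$, where
\[
\tilde\alpha_n:=\P\left(Z_{n+1}\text{ is not captured and }|Z_{n+1}^\top\hat u|>q^*\mid\D\right).
\]

Fix $j\ge1$ and add test points indexed by $J=\{n+1,\dots,n+j\}$. Let $S^\circ$ minimize $Q_S$ over the $h$-sets with $|S\cap J|\le1$. No test point is captured if and only if $S^\circ\cap J=\emptyset$, in which case $S^\circ=\hat S$. Therefore
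\begin{equation}\label{eq:moment}
\E[\tilde\alpha_n^j]=\P\left(i\notin S^\circ\text{ and }|Z_i^\top u_{S^\circ}|>q^*\text{ for all }i\in J\right).
\end{equation}

Define $S_1,S_2,\dots$ by letting $S_a$ minimize $Q_S$ over the $h$-subsets of $[m]$ that are separated from $S_1,\dots,S_{a-1}$. For fixed $M$, we claim that with high probability $S_1,\dots,S_M$ exist and are good. If not, every good set $S$ fails to be separated from one of at most $M-1$ good sets $S_b$. Then $|Z_i^\top u_{S_b}|\le t+2n^{-2}\|Z_i\|=o(1)$ for all $i\in S$, and Lemma \ref{lem:indep} with $M=1$ gives $|S\setminus S_b|=o(n)$. Two of the $M$ sets from Lemma \ref{lem:exist} would share the same $S_b$, which is a contradiction.

The construction of the $S_a$ treats all $m$ points symmetrically. Given the unordered sample, the test points are a uniform sample without replacement. So by Lemma \ref{lem:indep},
\begin{equation}\label{eq:array}
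\big(\one\{i\in S_a\},Z_i^\top u_{S_a}\big)_{i\in J,\,a\le M}\quad\text{converges in law to an i.i.d.\ array from }\nu.
\end{equation}

Let $a^*$ be the first $a$ with $|S_a\cap J|\le1$. We show that $\P(a^*\le M,\ S^\circ\ne S_{a^*})\to0$. On this event $Q_{S^\circ}<Q_{S_{a^*}}$, so $S^\circ$ is not separated from some $S_b$ with $b<a^*$. That set contains at least two test points, and one of them, say $i$, is not in $S^\circ$. Hence $|Z_i^\top u_{S^\circ}|=o(1)$ with high probability. But $S^\circ$ is the set retained on $[n]$, or on $[n]\cup\{i'\}$ for some $i'\in J\setminus\{i\}$. Each of these finitely many fits is independent of $Z_i$, so the corresponding inner product is standard normal. The event therefore has vanishing probability.

Let $\varpi:=(1-\gamma)^j+j\gamma(1-\gamma)^{j-1}$. Under $\nu$, a point is not retained and has absolute residual above $q^*$ with probability $\alpha$. Combining (\ref{eq:moment}) and (\ref{eq:array}), and letting $n$ and then $M$ tend to infinity, gives
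\[
\E[\tilde\alpha_n^j]\to\sum_{a\ge1}(1-\varpi)^{a-1}\alpha^j=\frac{\alpha^j}\varpi=\left(\frac\alpha{1-\gamma}\right)^j\frac1{1+j\gamma/(1-\gamma)}.
\]
These are the moments of the claimed limit. All variables lie in $[0,1]$, so convergence in distribution follows.
\end{proof}

\section{Proofs for Section \ref{sec:general}}

\subsection{Preliminaries}

Let $\kappa:=p-\gamma>0$. We work on the event (G1) of Lemma \ref{lem:reg}, and expectations are restricted to this event. The difference $F_j(w)-F_{j+1}(w)$ is the $(h-j)$-th smallest of the $(Z_i^\top w)^2$, so it lies between $F_j(w)/h$ and $\|Z_{[n]}w\|^2/(n-h)$. For fixed $j$ this gives
\begin{equation}\label{eq:apriori}
cn\|w\|^2\le F_j(w)\le Cn\|w\|^2,\qquad c\|w\|^2\le F_j(w)-F_{j+1}(w)\le C\|w\|^2.
\end{equation}
Consequently $Q^{(j)}$ is of order $n$, the sets $A_j(\xi)$ and the quantile $\hat q$ are bounded, and there are constants with
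\[
0<c_0\le\hat Q-Q^{(1)}\le C_0.
\]

It helps to randomize the hyperplane $\V$. Let $b\sim\mathcal N(0,nI_{d+1})$ be independent of the data. The training and test points are rotation invariant, so replacing $\V$ by $\{v:b^\top v=\|b\|\}$ does not change the law of any quantity of interest. We make this replacement whenever $b$ appears. For fixed $j$, let
\[
H_b(w):=F_j(w)-2b^\top w,\qquad w(b)\in\text{argmin}_wH_b(w),\qquad\Phi(b):=-\tfrac12\min_wH_b(w).
\]
The function $\Phi$ is convex and $w(b)$ is a subgradient. Also $\|w(b)\|\le C\|b\|/n$ by (\ref{eq:apriori}). For $v\in\V$ and $\lambda\in\R$,
\begin{equation}\label{eq:hom}
H_b(\lambda v)=F_j(v)\left(\lambda-\frac{\|b\|}{F_j(v)}\right)^2-\frac{\|b\|^2}{F_j(v)}.
\end{equation}
Hence $\min H_b=-\|b\|^2/Q^{(j)}$ and $w(b)=\lambda_bv^{(j)}$, where $v^{(j)}$ minimizes $F_j$ over $\V$ and $\lambda_b:=\|b\|/Q^{(j)}$ is of constant order. Let $L_b(\xi):=\{w:H_b(w)\le\min H_b+\xi\}$. For fixed $\xi$, (\ref{eq:hom}) shows that with high probability
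\begin{equation}\label{eq:levels}
\lambda_bA_j(\xi/C)\ \subseteq\ L_b(\xi)\ \subseteq\ \text{an $o(1)$-neighbourhood of }\lambda_bA_j(C\xi).
\end{equation}

Let $z$ be a fresh standard Gaussian vector. We can write $z=s(b+sz)/(n+s^2)+\tilde z$, where $\tilde z$ is centred Gaussian, independent of $b+sz$, with covariance at most $I$. It follows that
\begin{equation}\label{eq:fourth}
\E\big[(z^\top w(b+sz))^4\big]\le C\quad\text{uniformly over bounded }s.
\end{equation}
This remains true if the coordinates of $b$ have variance $n+O(1)$. Every $w\in L_b(\xi)$ satisfies
\begin{equation}\label{eq:width}
z^\top w\le\Phi(b+z)-\Phi(b)+\xi/2\le z^\top w(b+z)+\xi/2.
\end{equation}
Applying this to $\pm z$ and using (\ref{eq:levels}), we get $\sup_{v\in A_1(C_0)}|z^\top(v-\hat v)|=O_\P(1)$. By the Gaussian Poincar\'e inequality, this supremum has bounded variance given $\D$. Therefore
\begin{equation}\label{eq:W}
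W:=\E\Big[\sup_{v\in A_1(C_0)}|z^\top(v-\hat v)|\ \Big|\ \D\Big]=O_\P(1).
\end{equation}

\subsection{Proof of Lemma \ref{lem:stable}}

\begin{proof}
Fix a large $K$ and let $s=K/n$. Let $r\in\R^n$ equal the LTS residuals on $\hat S$ and zero elsewhere. Define $\D^K$ by replacing the response vector $Y$ with $Y-sr$. For $I\subseteq[n]$ and $v=(1,\beta)$, let $r'$ equal $Y-X\beta$ on $I$ and $sr$ off $I$. Expanding the squares gives
\begin{equation}\label{eq:tilt}
\|(Y-sr-X\beta)_I\|^2-(1-s)^2\hat Q=(1-s)(\|r'\|^2-\hat Q)+s\|r'-r\|^2.
\end{equation}
If $|I|=h$ and $I\ne\hat S$, then $\|r'\|^2\ge Q_I>\hat Q$. So $\D^K$ has the same $\hat S$ and $\hat v$ as $\D$, with optimal value $(1-s)^2\hat Q$. Since $n_\alpha>h$, it also has the same $\hat q$.

Fix the covariates. On the region $\{Y:\hat S=S\}$, the map $Y\mapsto Y-sr$ equals $I_n-sP_S$ for an orthogonal projection $P_S$ of rank $k$. It maps the region into itself, has determinant $(1-s)^k$, and does not decrease the Gaussian density. Hence, for every event $E$ and large $n$,
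\[
\P(\D^K\in E)\le(1-s)^{-k}\,\P(\D\in E)\le e^{2K}\,\P(\D\in E).
\]
Viewing $\alpha_n$ as a function of the training set, the hypothesis now gives
\begin{equation}\label{eq:same}
\alpha_n(\D^K)-\alpha_n(\D)\pto0.
\end{equation}

Suppose that $z$ is captured by $\D^K$, through a set $I$ of $h-1$ training points and a vector $v$. Since $\|r'\|^2\ge F_1(v)$, equation (\ref{eq:tilt}) gives
\[
(1-s)(F_1(v)-\hat Q)+s\|r'-r\|^2+(z^\top v)^2<0.
\]
Thus $z$ is also captured by $\D$. Moreover $v\in A_1(C_0)$, $(z^\top v)^2\le C_0$ and $\|r'-r\|^2\le C_0n/K$. On $\hat S\setminus I$ we have $r'-r=-(1-s)r$, so for large $K$ property (G2) of Lemma \ref{lem:reg} forces $|\hat S\setminus I|<\kappa n/3$. On $\hat S\cap I$ the entries of $r'-r$ are $Z_i^\top(v-\hat v)$, so (G1) gives $\|v-\hat v\|^2\le C/K$. We conclude that
\[
|z^\top\hat v|\le\sqrt{C_0}+\sup\left\{|z^\top(v-\hat v)|:v\in A_1(C_0),\ \|v-\hat v\|^2\le C/K\right\}.
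\]
Given $\D$, this supremum has mean at most $W$ and variance at most $C/K$.

Let $T_n:=\max\{\hat q,\sqrt{C_0}+W+1\}$. It does not depend on $K$, and it is $O_\P(1)$ by (\ref{eq:W}). By (\ref{eq:miss}) and Chebyshev's inequality,
\[
\alpha_n(\D^K)-\alpha_n(\D)\ge\P\left(z\text{ is captured by }\D,\ |z^\top\hat v|>T_n\mid\D\right)-C/K.
\]
Since $K$ is arbitrary, (\ref{eq:same}) shows that the probability on the right is $\op$.

Now suppose that some $v\in A_1(c_0/2)$ has $\|v-\hat v\|\ge\rho>0$. Every $z$ with $(z^\top v)^2<c_0/2$ is captured. Because $v_0=\hat v_0=1$, the covariance matrix of $(z^\top v,z^\top\hat v)$ has determinant at least $\rho^2$, and its entries are bounded. So whenever $T_n$ is below a fixed constant, the event $\{(z^\top v)^2<c_0/2,\ |z^\top\hat v|>T_n\}$ has conditional probability bounded away from zero. Such a $v$ can therefore exist only with vanishing probability. The lemma follows with $\xi=c_0/2$.
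\end{proof}

\subsection{Proof of Lemma \ref{lem:response}}

\begin{proof}
In the first two steps, $j$ is any index for which $\text{diam}\,A_j(\xi)\pto0$ for some $\xi>0$. By hypothesis, $j=1$ is such an index.

\emph{Step 1: for fixed $s$, $\|w(b+sz)-w(b)\|\pto0$.} Write $sz=\tau(g_1+\dots+g_N)$ with $\tau=s/\sqrt N$ and independent standard Gaussian vectors $g_l$. Let $b_l=b+\tau(g_1+\dots+g_l)$. Each $b_l$ has a uniformly distributed direction and norm $(\sqrt\gamma+\op)n$. By (\ref{eq:levels}), there is a fixed $\xi'>0$ with $\text{diam}\,L_{b_l}(\xi')\pto0$ for every $l$. Optimality of $w(b_{l+1})$ gives
\[
H_{b_l}(w(b_{l+1}))-\min H_{b_l}\le2\tau\,g_{l+1}^\top(w(b_{l+1})-w(b_l)).
\]
By (\ref{eq:fourth}), the right side exceeds $\xi'$ with probability at most $C\tau^4$. So all $N$ increments of $w$ are $\op$ outside an event of probability $Cs^4/N$. Letting $N\to\infty$ proves the claim. The convergence also holds in $L^2$, since higher moments are bounded.

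\emph{Step 2: the response is linear.} Let $\chi:=b^\top w(b)/n=\|b\|^2/(nQ^{(j)})=d/\hat Q+\op$. For $s>0$, apply Lemma \ref{lem:hermite} with
\[
g=b/\sqrt n,\qquad\rho=(1+s^2/n)^{-1/2},\qquad\Psi(g)=\Phi(\sqrt ng)/\sqrt n.
\]
By homogeneity, $\nabla\Psi(g)=w(b)$ and $\nabla\Psi(g')=\rho\,w(b+sz)$. Since $z=\rho z'+\sqrt{1-\rho^2}\,g'$,
\[
z^\top w(b+sz)=z'^\top\nabla\Psi(g')+\rho^2s\,\frac{(b+sz)^\top w(b+sz)}n.
\]
By Lemma \ref{lem:hermite} and Step 1, the first term is $z^\top w(b)+\op$. By Step 1, the second is $s\chi+\op$. The left side is non-decreasing in $s$, so we may integrate to obtain
\begin{equation}\label{eq:quad}
\Phi(b+sz)=\Phi(b)+s\,z^\top w(b)+\chi s^2/2+\op.
\end{equation}

\emph{Step 3: all levels and all $j$.} Take $j=1$ and any fixed $\xi$. By (\ref{eq:width}) and (\ref{eq:quad}),
\[
\sup_{w\in L_b(\xi)}z^\top(w-w(b))\le(\chi+\xi)/2+\op.
\]
The set $L_b(\xi)$ is independent of $z$. A point of it at a fixed positive distance from $w(b)$ would violate this bound with probability bounded away from zero. So $\text{diam}\,A_1(\xi)\pto0$ for every $\xi$. By (\ref{eq:apriori}), $A_j(\xi)\subseteq A_1(\xi+C_j)$ for constants $C_j$. Hence, for all fixed $j$ and $\xi$,
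\begin{equation}\label{eq:all}
\sup_{v\in A_j(\xi)}\|v-\hat v\|\pto0.
\end{equation}
In particular, (\ref{eq:quad}) holds for every $j$.

\emph{Step 4: adding the points.} Comparison with $v^{(j)}$ gives $Q^+=Q^{(j)}+O_\P(1)$. So $\|v^+-\hat v\|=\op$ by (\ref{eq:all}). For $\mathbf s\in\R^j$, let $b_{\mathbf s}:=b+\sum_is_iz_i$, and let $y_i:=z_i^\top w(b)$. Since $\sum_is_iz_i$ is $\|\mathbf s\|$ times a standard Gaussian vector, (\ref{eq:quad}) gives
\[
\Phi(b_{\mathbf s})=\Phi(b)+\mathbf s^\top y+\chi\|\mathbf s\|^2/2+\op.
\]
Both sides are convex in $\mathbf s$, so the approximation is locally uniform and extends to subgradients. That is, $z_i^\top w(b_{\mathbf s})=y_i+\chi s_i+\op$, locally uniformly in $\mathbf s$. Choose $\mathbf s=-y/(1+\chi)$, which is $O_\P(1)$, and write
\[
H_b(w)+\sum_i(z_i^\top w)^2=H_{b_{\mathbf s}}(w)+\sum_i(z_i^\top w+s_i)^2-\|\mathbf s\|^2.
\]
The point $w(b_{\mathbf s})$ minimizes the first term on the right and makes the second $\op$. So a minimizer $w^+$ of the left side has $z_i^\top w^+=y_i/(1+\chi)+\op$, and the minimum value is
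\[
-2\Phi(b_{\mathbf s})-\|\mathbf s\|^2+\op=\min H_b+\|y\|^2/(1+\chi)+\op.
\]
Identity (\ref{eq:hom}) also applies to $F_j(w)+\sum_i(z_i^\top w)^2$. It gives $w^+=\|b\|v^+/Q^+$ and minimum value $-\|b\|^2/Q^+$. The remaining two claims follow on substituting $y_i=\lambda_bz_i^\top\hat v+\op$ and $1/(1+\chi)=\hat\theta+\op$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:none}}

\begin{proof}
Let $\zeta:=\theta m_p=m_p-\gamma$ and
\[
\mathcal K:=\kappa\log\frac{\kappa}{p\theta}+\gamma\log\frac\gamma{p(1-\theta)}=\kappa\log\frac\kappa\zeta+p\log\frac{m_p}p.
\]
This is $p$ times the relative entropy between Bernoulli laws with means $\kappa/p$ and $\theta$. Since $m_p<p$, these means differ, and $\mathcal K>0$.

Fix $S$. The stated properties constrain each of the four independent objects in (\ref{eq:laws}). In particular, the coordinates of $\sqrt h\,Z_Sv_S/\sqrt{Q_S}$ have empirical law close to $\bar\nu$, the law of $G\sqrt{p/m_p}$ given $|G|\le a_p$. As $\eta\to0$, the four constraints have exponential rates in $n$ at least
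\begin{align*}
I_1&=\tfrac12\left(\zeta-\kappa+\kappa\log(\kappa/\zeta)\right),\\
I_2&=\mathcal K/2,\\
I_3&=p\,\text{KL}(\bar\nu\,\|\,\mathcal N(0,1))=-p\log p+\tfrac12\left(p-m_p+p\log(m_p/p)\right),\\
I_4&=-(1-p)\log(1-p).
\end{align*}
The first two come from the $\chi^2$ and Beta densities. The last two come from Sanov's theorem and the lower semicontinuity of relative entropy. For $I_3$, write the uniform vector as $g/\|g\|$ with $g$ standard Gaussian, and use that $\|g\|^2/h\pto1$ independently of the direction.

Since $\zeta-\kappa=m_p-p$, the four rates sum to $-p\log p-(1-p)\log(1-p)+\mathcal K$. This exceeds the exponential growth rate of the number of $h$-sets by $\mathcal K>0$. A union bound completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}
If the theorem is false, then $(\alpha_n-\alpha)_+\pto0$ along a subsequence. Since $\E[\alpha_n]\to\alpha$, we have $\alpha_n\pto\alpha$ along it. So Lemmas \ref{lem:stable} and \ref{lem:response} apply.

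Add a fixed number $L$ of fresh points, indexed by $J$. Let $S$ be the set retained on the enlarged sample, and write $T=S\cap J$ and $r_i=Z_i^\top v_S$. For $i\in J$ put $G_i=Z_i^\top\hat u$. Given $\D$, the $G_i$ are independent standard normal variables, and $Y_i-G_i/\|\hat v\|$ is centred and independent of $G_i$.

Apply Lemma \ref{lem:response} to each of the $2^L$ possible values of $T$. Among subsets of $J$ of a given size, the optimal value is a common term plus $\hat\theta\|\hat v\|^2\sum_{i\in T}G_i^2+\op$. So with high probability $T$ consists of the $|T|$ indices with the smallest $|G_i|$. Moreover, $\|v_S-\hat v\|=\op$, $Q_S=\hat Q+O_\P(1)$, and
\[
r_i=\hat\theta\|\hat v\|G_i+\op\quad\text{for }i\in T,\qquad r_i=\|\hat v\|G_i+\op\quad\text{for }i\in J\setminus T.
\]
The last formula holds because the fit associated with a fixed subset of $J$ is independent of the other fresh points.

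These approximations persist if $L=L_n\to\infty$ slowly enough, with $Q_S=\hat Q+o_\P(n)$. By exchangeability $|T|/L\pto p$, so the threshold on $|G_i|$ that defines $T$ tends to $a_p$. Exchangeability also shows that the average of a bounded function of $(\one\{i\in S\},r_i,Y_i)$ over the whole sample differs by $\op$ from its average over $J$. For Lipschitz functions, the latter is given by the law of large numbers.

The retained residuals are uniformly bounded, by the argument for (\ref{eq:apriori}), and $\frac1n\sum_iY_i^2=O_\P(1)$. After truncation we may therefore apply this comparison to both sums in the least squares identity $Q_S=\sum_{i\in S}r_i^2=\sum_{i\in S}r_iY_i$. This gives
\[
\hat Q/n=\hat\theta^2\|\hat v\|^2m_p+\op\qquad\text{and}\qquad\hat Q/n=\hat\theta m_p+\op.
\]
Recall that $\hat\theta=\hat Q/(\hat Q+d)$ and $\hat Q\ge cn$. The second equation gives $\hat Q/n\pto m_p-\gamma$. Hence $m_p>\gamma$ and $\hat\theta\pto\theta$. The first equation then gives $\|\hat v\|^{-2}\pto\theta$. So for every $\eta>0$, with high probability $S$ has all three properties in Lemma \ref{lem:none}. This contradicts that lemma.
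\end{proof}

\section{Technical Lemmas}

The first two lemmas are routine estimates for Gaussian matrices, made uniform over subsets.

\begin{lemma}\label{lem:det}
In the setting of Section \ref{sec:law}, with high probability every $h$-set $S$ satisfies
\[
\det(Z_S^\top Z_S+I)\le(d/e)^de^{o(n)},
\]
where the $o(n)$ term is deterministic.
\end{lemma}
\begin{proof}
Fix $\delta>0$. For large $n$ the log-determinant is at most $f(Z_S):=\log\det(Z_S^\top Z_S+\delta dI)$. By the Marchenko--Pastur theorem,
\[
\E f(Z_S)=d\log d+d\int\log(x+\delta)\,d\text{MP}(x)+o(n),
\]
where MP is the Marchenko--Pastur law of ratio one. The integral tends to $-1$ as $\delta\downarrow0$. The function $f$ is $\sqrt{2/\delta}$-Lipschitz in the Frobenius norm. It therefore exceeds its mean by $\delta n$ with probability at most $e^{-\delta^3n^2/4}$. Take a union bound over $S$ and let $\delta\to0$ slowly.
\end{proof}

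\begin{lemma}\label{lem:reg}
Suppose that $\kappa=p-\gamma>0$. With high probability the following hold.
\begin{itemize}
\item[\textup{(G1)}] $\|Z_{[n]}\|_{op}\le C\sqrt n$, and $\|Z_Iw\|^2\ge cn\|w\|^2$ for all $w$ and all $I\subseteq[n]$ with $|I|\ge(\gamma+\kappa/2)n$.
\item[\textup{(G2)}] $\|Z_Iv_S\|^2\ge cn$ for all $h$-sets $S\subseteq[n]$ and all $I\subseteq S$ with $|I|\ge\kappa n/3$.
\end{itemize}
\end{lemma}
\begin{proof}
The operator norm bound is standard. On that event, a unit vector with $\|Z_Iw\|\le\varepsilon\sqrt n$ yields a point $w'$ of an $\varepsilon$-net with $\|Z_Iw'\|\le C\varepsilon\sqrt n$. The probability that this occurs for some $I$ is at most $2^n(3/\varepsilon)^{d+1}(C\varepsilon)^{(\gamma+\kappa/2)n}$. This vanishes for small $\varepsilon$, which proves (G1).

For (G2) it suffices to take $|I|=l:=\lceil\kappa n/3\rceil$. By (\ref{eq:laws}), $\|Z_Iv_S\|^2/Q_S\sim\text{Beta}(l/2,(h-l)/2)$. This variable is below $\varepsilon$ with probability at most $C^n\varepsilon^{l/2}$. Take a union bound over at most $4^n$ pairs $(S,I)$, and use that $Q_S\ge cn$ by (G1).
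\end{proof}

Our last lemma converts stability of a gradient into the linear response used in Lemma \ref{lem:response}. Its proof is a Hermite expansion of the kind used to study chaos in disordered systems \citep{Cha}.

\begin{lemma}\label{lem:hermite}
Let $g,z$ be independent standard Gaussian vectors and let $\rho\in[0,1]$. Put $g'=\rho g+\sqrt{1-\rho^2}\,z$ and $z'=\rho z-\sqrt{1-\rho^2}\,g$. If $\Psi$ is locally Lipschitz and its gradient has polynomial growth, then
\[
\E\left[\big(z'^\top\nabla\Psi(g')-z^\top\nabla\Psi(g)\big)^2\right]\le3\,\E\|\nabla\Psi(g')-\nabla\Psi(g)\|^2+2(1-\rho)\,\E\|\nabla\Psi(g)\|^2.
\]
\end{lemma}
\begin{proof}
Since $z'$ is independent of $g'$, both sides are continuous in the Gaussian Sobolev norm of $\Psi$. So we may assume that $\Psi$ is a polynomial. Let $\sigma_l^2$ be the squared $L^2$ norm of its Hermite component of degree $l$. The process $\omega\mapsto\Psi(g\cos\omega+z\sin\omega)$ is stationary, with second moment function $R(\omega)=\sum_l\sigma_l^2\cos^l\omega$. With $\cos\omega=\rho$, the left side is the mean squared increment of its derivative, and equals
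\[
2(R''(\omega)-R''(0))=2\sum_{l\ge1}l\sigma_l^2\left(1-\rho^l+(l-1)(1-\rho^2)\rho^{l-2}\right).
\]
We also have $\E\|\nabla\Psi(g)\|^2=\sum_ll\sigma_l^2$ and $\E\|\nabla\Psi(g')-\nabla\Psi(g)\|^2=2\sum_ll\sigma_l^2(1-\rho^{l-1})$. The result follows from the inequalities
\[
1-\rho^l\le(1-\rho)+(1-\rho^{l-1}),\qquad(l-1)(1-\rho^2)\rho^{l-2}\le2(1-\rho^{l-1}).\qedhere
\]
\end{proof}

\end{document}
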